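# Limits of Learning Consensus Control for Scalar Multi-Agent Systems: Periodic Model Corrections and the Cheeger Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based consensus protocols subtract a prediction of the unknown dynamics from a linear consensus law. With gain $k$, model error at most $\Delta$ and leader speed at most $v$, their worst-case tracking error is at least $(\Delta+v)/(k\lambda_{\min})$, where $\lambda_{\min}$ is the smallest grounded Laplacian eigenvalue. We ask how far this can be improved if each agent may add any continuous function of its own state to its input, and links may be weakened symmetrically. We consider scalar first-order agents on undirected graphs. As $v\to0$, the optimal error lies between $\Delta/(kh)$ and $2\Delta/(kh)$, where $h$ is the grounded Cheeger constant, and both constants are sharp. At every speed, we determine the optimal error up to polylogarithmic factors on bounded-degree graphs. On a chain of $n$ followers we determine it up to absolute constants, without weakening any link. There the effect of the model error drops from order $n^2$ to order $n$, and for large $n$ even exact cancellation of known dynamics is suboptimal.

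## 1 Introduction

Gaussian process (GP) regression is attractive for control because its predictions come with uniform error bounds [2]. Yang et al. [1] applied these bounds to leader-follower consensus. Each follower uses a linear consensus law and subtracts a prediction of its dynamics, formed from its own GP and those of its neighbors. For $n$ followers, gain $k$, model error at most $\Delta$ and leader speed at most $v$, they obtain the tracking radius $\sqrt{2n(\Delta^2+v^2)}/(k\lambda_{\min}(\tilde L))$, where $\tilde L$ is the grounded Laplacian. At fixed gain they name two remedies: a better model and a better connected network.

Later work refines the aggregation, treats higher-order agents and adds online learning [3], [4]. It improves the predictions and still subtracts them unchanged. For linear networks, the factor $1/\lambda_{\min}(\tilde L)$ is a known limitation [5], [6]. Asymmetric gains can improve the scaling [7], and signum couplings lead to cut conditions [8], but both change the form of the coupling. The impossibility theorem in [9] allows nonlinear controllers, but concerns homogeneous double-integrator chains with relative measurements only. A learned model depends on the absolute state. We know of no earlier lower bound covering every predictor in the protocol of [1], and of no predictor shown to beat the order $1/\lambda_{\min}(\tilde L)$.

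This paper supplies both. Each follower may add a *correction*, a function of its own state, to its input. Links may be weakened symmetrically, but not strengthened. For scalar states, the optimal worst-case radius $r^*$ satisfies the following.

1. On every connected graph, $\Delta/(kh)\le\lim_{v\to0}r^*\le2\Delta/(kh)$, where $h$ is the grounded Cheeger constant (Theorem 1).
2. At every speed, $kr^*$ is within a factor $O(d\log^2n)$ of $\min_\ell\{(\Delta+v)C_\ell+v\ell^2\}$. Here $d$ is the largest follower degree, and $C_\ell$ is the congestion of routing from the leader along paths of length at most $\ell$ (Theorem 2).
3. On a chain, $kr^*$ has order
$$n\Delta+\frac{n^2v}{\ln\big(2+nv/(\Delta+v)\big)}.$$
This order is attained with the gains and links of [1] unchanged. The same holds for the order $\Delta/(kh)$ on trees as $v\to0$ (Theorem 3).

Our corrections are periodic, so the followers advance as a front from one lattice point to the next. The closest mechanisms we know are fronts in bistable networks [10] and transition waves in graded lattices [11]. That quantizing laws can beat linear ones in decentralized control goes back to [12], [13]. Our lower bounds compare two passages of the leader through the same region, and one of them uses exponential weights in the manner of Agmon [14].

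Section 2 fixes notation and Section 3 states the problem. Section 4 contains the results and proofs, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $t_+=\max\{t,0\}$. For a set, $|\cdot|$ denotes cardinality or Lebesgue measure. The indicator of a condition is $1[\cdot]$, and $\mathbf 1$ is the all-ones vector.

### 2.2 Graph Theory

Let $G$ be a connected undirected graph on $\{0,\dots,n\}$, with $n\ge2$. Node $0$ is the leader, and its edges are the *leader edges*. The other nodes are followers, and $d$ is their largest degree. The matrix $\tilde L$ is the Laplacian of $G$ without row and column $0$. The *chain* has the edges $\{i-1,i\}$.

Let $\partial U$ be the set of edges with exactly one end in $U$. The grounded Cheeger constant is
$$h=\min_{\emptyset\ne U\subseteq\{1,\dots,n\}}\frac{|\partial U|}{|U|}.$$
Indicator vectors show that $\lambda_{\min}(\tilde L)\le h$. On the chain, $h=1/n$, while $\lambda_{\min}(\tilde L)$ has order $1/n^2$.

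A walk $\pi$ has $|\pi|$ edges. Given edge lengths $z_e$, its length is $z(\pi)$. Suppose one unit is sent from the leader to each follower, split among paths with at most $\ell$ edges. We denote by $C_\ell$ the least possible maximum edge load, with $C_\ell=\infty$ if no such routing exists.

In a tree rooted at the leader, $n_i$ is the number of nodes in the subtree of follower $i$, including $i$. We use one result on confluent flows.

**Lemma 1 ([15]).** *Let a directed graph have $b$ sinks and nonnegative supplies at its nodes. Suppose the supplies can be routed to the sinks with at most $C$ units passing through any node, its own supply included. Then they can be routed so that each node uses at most one outgoing arc and each sink receives at most $(1+\ln b)C$ units.*

## 3 Problem Formulation

The followers obey $\dot x_i=\tau(x_i)+u_i$ with $\tau$ unknown. Until Section 4.4, all states are scalar. We consider the protocols
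$$u_i=-k_i\sum_{j=0}^na_{ij}(x_i-x_j)-\tilde\mu_i(x_i)+g_i(x_i),\tag{1}$$
where $\tilde\mu_i$ is the prediction of follower $i$. A *design* consists of

- gains $0<k_i\le k$,
- weights $a_{ij}=a_{ji}\in[0,1]$ that vanish off the edges of $G$, and
- continuous corrections $g_i:\mathbb R\to\mathbb R$.

A design is *plain* if $k_i=k$ and $a_{ij}=1$ on every edge. A plain design is exactly the protocol of [1] with predictors $\tilde\mu_i-g_i$.

With $w_i=\tau(x_i)-\tilde\mu_i(x_i)$, the closed loop is
$$\dot x_i=k_i\sum_ja_{ij}(x_j-x_i)+g_i(x_i)+w_i(t).\tag{2}$$

**Assumption 1.** The leader trajectory is bounded and continuously differentiable, with $|\dot x_0|\le v$, where $v>0$. The model errors are continuous, with $|w_i|\le\Delta$, where $\Delta\ge0$.

For GP predictions on a compact set containing the states, [1, Lemma 2] provides such a $\Delta$ with high probability. Our analysis is deterministic and uses only this bound.

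**Definition 1 (Tracking radius).** The radius of a design is the supremum of $\limsup_{t\to\infty}\max_i|x_i(t)-x_0(t)|$ over all inputs satisfying Assumption 1 and all solutions of (2). It is infinite if a solution escapes in finite time. Its infimum over all designs is $r^*$, and its infimum over plain designs is $r_1^*\ge r^*$.

Without corrections, the tracking error obeys a positive linear system driven by $w_i-\dot x_0$. The plain design then has radius
$$r_{\rm lin}=\frac{\Delta+v}{k}\,\|\tilde L^{-1}\mathbf 1\|_\infty\ \ge\ \frac{\Delta+v}{k\lambda_{\min}(\tilde L)}.\tag{3}$$
Weakening links cannot increase $\lambda_{\min}$. Hence the right side of (3) is a lower bound for every design without corrections.

**Remark 1.** Our scalar lower bounds use only $w_i\equiv\Delta$ and $w_i\equiv-\Delta$. They therefore apply to any continuous predictors that must serve both plants $\tau=\mu+\Delta$ and $\tau=\mu-\Delta$, for some function $\mu$, however the predictors were computed. They also use leaders that cross long intervals, so they describe workspaces that are large compared with the radius.

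## 4 Protocol Design and Lower Bounds

Section 4.1 turns schedules into corrections, and Section 4.2 derives constraints on all designs. Section 4.3 combines the two. Section 4.4 treats vector states.

### 4.1 Periodic Corrections

A sweep is a schedule for moving all followers across one lattice cell.

**Definition 2 (Sweep).** Fix weights $a_{ij}$ and let $F_0\equiv1$. For each follower, let $F_i:[0,t_*]\to[0,1]$ be nondecreasing and $\alpha_i$-Lipschitz, with $F_i(0)=0$ and $F_i(t_*)=1$. Let $t_i(y)$ be the first time at which $F_i=y$, and put
$$\psi_{ij}(y)=F_j(t_i(y))+F_j(t_i(1-y))-1 .$$
These data form a *sweep* with duration $t_*$ and margin $c>0$ if, for each follower $i$,
$$\sum_ja_{ij}\psi_{ij}(y)\ge c+2\alpha_i\qquad\text{for almost all }y\in(0,1).\tag{4}$$

A neighbor that finishes before $i$ starts has $\psi_{ij}=1$. One that starts after $i$ finishes has $\psi_{ij}=-1$.

**Lemma 2.** *Given a sweep and $\eta>0$, there are smooth periodic corrections such that the design with the weights of the sweep and gains $k_i=k$ has radius at most*
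$$\frac1k\Big(\frac{2\Delta}{c}+3vt_*\Big)+\eta .$$

*Proof.* Put $d_i=\sum_ja_{ij}$. For $y\in(0,1)$ define
$$A_i(y)=\sum_ja_{ij}F_j(t_i(y)),\qquad H_i(y)=\tfrac12\big(d_i+A_i(y)-A_i(1-y)\big).$$
Both functions are nondecreasing with values in $[0,d_i]$, and (4) reads
$$A_i(y)-H_i(y)\ge c/2+\alpha_i\quad\text{for almost all }y.\tag{5}$$
Extend $H_i$ to $\mathbb R\setminus\mathbb Z$ by $H_i(y+1)=H_i(y)+d_i$. The extension is nondecreasing and odd.

Choose $P>\max\{2\Delta/c,\,vt_*\}/k$, and then $\varepsilon\in(0,1)$ with $2\varepsilon d+\Delta/(kP)<c/2$. Let $\bar H_i$ be the convolution of $H_i$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]$. Set
$$g_i(x)=k\big(d_ix-P\bar H_i(x/P)\big).$$
This function is smooth, odd and $P$-periodic. Measuring states in units of $P$ and time in units of $1/k$, we obtain
$$\dot x_i=\sum_ja_{ij}x_j-\bar H_i(x_i)+w_i,\qquad|w_i|\le\Delta/(kP).$$

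*Step 1: one cell.* Let $J$ be an integer. Suppose that $x_i(0)>J-2\varepsilon$ for all followers and that $x_0\ge J+1$ on $[0,t_*]$. We claim that
$$x_i(t)>J-2\varepsilon+F_i(t)\quad\text{on }[0,t_*].$$
By periodicity we may take $J=0$. If the claim fails, let $t>0$ be the first time at which equality holds for some $i$, and put $y=F_i(t)$. Then $\dot x_i(t)\le\alpha_i$.

If $y>0$, choose a positive $y'\in(y-\varepsilon,y)$ satisfying (5). Then
$$\sum_ja_{ij}F_j(t)\ge A_i(y'),\qquad \bar H_i(y-2\varepsilon)\le H_i(y').$$
If $y=0$, choose $y'\in(1-\varepsilon,1)$ satisfying (5). The same two inequalities then hold with $d_i$ subtracted from both right sides. Since $x_j(t)\ge F_j(t)-2\varepsilon$ for all $j$, both cases give
$$\dot x_i(t)\ge c/2+\alpha_i-2\varepsilon d-\Delta/(kP)>\alpha_i ,$$
a contradiction.

*Step 2: iteration.* In time $t_*$ the leader moves by at most $\nu=vt_*/(kP)<1$. Let $J(t)$ be the largest integer with $x_i(t)>J(t)-2\varepsilon$ for all followers. Step 1 gives
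$$J(t+t_*)\ge\min\{J(t)+1,\ \lfloor x_0(t)-\nu\rfloor\}.$$
Thus $E=x_0-J$ satisfies $E(t+t_*)\le\max\{E(t)-(1-\nu),\,1+2\nu\}$. Since $E$ is bounded on $[0,t_*]$, we get $\limsup(x_0-x_i)\le1+2\nu+2\varepsilon$.

Oddness gives the same bound for $x_i-x_0$. In the original units, the radius is at most $(1+2\varepsilon)P+2vt_*/k$. Take $P$ close to its lower limit and $\varepsilon$ small. ∎

### 4.2 Constraints on Every Design

A correction has the same value when a follower passes a point upward and when it passes that point downward. Comparing the two passages eliminates it.

**Lemma 3.** *Suppose some design has radius less than $r$.*

*(a) We have $kr\ge(\Delta+v)/h$.*

*(b) If $G$ is the chain, then $kr\ge(2n-1)(\Delta+v)$.*

*(c) Let $0<\gamma\le1$, and let $z_e\ge0$ be edge lengths with $z_e\ge1$ on leader edges. Then*
$$(\Delta+v)\sum_{i=1}^n\min_{\pi:0\to i}\Big\{z(\pi)+\exp\Big(\gamma|\pi|-\frac{4\gamma^2dkr}{v}\Big)\Big\}\le16kr\sum_ez_e ,\tag{6}$$
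*where the minimum is over walks from the leader to $i$.*

*Proof. Step 1: two passages.* Let $I=[0,R]$ and $I^+=[-2r,R+2r]$. Below, $O(1)$ denotes terms that stay bounded as $R\to\infty$. Take a periodic leader that crosses $[-4r,R+4r]$ at speed $v$ in each direction. Run (2) once with $w_i\equiv-\Delta$ and once with $w_i\equiv\Delta$.

Select an upward crossing of the first run and a downward crossing of the second, both so late that all tracking errors are at most $r$. Let $X_i(s)$ and $Y_i(s)$ be the state of node $i$ in these crossings when the leader is at $s$. For $x\in I^+$ define
$$T_i(x)=\min\{s:X_i(s)=x\},\qquad S_i(x)=\max\{s:Y_i(s)=x\},\qquad\sigma_i=T_i-S_i .$$
The functions $T_i$ and $S_i$ are strictly increasing and lie within $r$ of $x$. Hence $|\sigma_i|\le2r$. Also $\sigma_0=0$.

Put $p_i(x)=X_i'(T_i(x))\ge0$ and $q_i(x)=Y_i'(S_i(x))\ge0$. Differentiating $X_i(T_i(x))=x$ gives $p_iT_i'=1$ almost everywhere. Since $T_i$ is monotone, every interval $W$ satisfies
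$$\int_I1[T_i(x)\in W]\,\frac{dx}{p_i(x)}\le|W|.\tag{7}$$
The Cauchy–Schwarz inequality gives $\int_Ip_i\ge R^2/(R+2r)\ge R-2r$. Likewise $\int_Iq_i\ge R-2r$.

*Step 2: a balance inequality.* Write $(j,y)\prec(i,x)$ if $T_j(y)<T_i(x)$ and $S_j(y)>S_i(x)$. This implies
$$\sigma_i(x)-\sigma_j(y)>T_i(x)-T_j(y)>0,\qquad T_j(y)-r<x<S_j(y)+r.\tag{8}$$
In particular, $|x-y|\le2r$.

Fix a follower $i$ and $x\in I$. Subtracting (2) at the two passages through $x$ gives
$$2\Delta+vp_i(x)+vq_i(x)=k_i\sum_ja_{ij}\big(X_j(T_i(x))-Y_j(S_i(x))\big).$$
The left side is nonnegative, so replacing $k_i$ by $k$ gives an upper bound.

Both $X_j(T_i(x))$ and $Y_j(S_i(x))$ lie in $I^+$. Every $y\in I^+$ below $X_j(T_i(x))$ has $T_j(y)<T_i(x)$. No $y\in I^+$ above $Y_j(S_i(x))$ has $S_j(y)<S_i(x)$. Therefore
$$X_j(T_i(x))-Y_j(S_i(x))\le\int_{I^+}\big(1[T_j(y)<T_i(x)]-1[S_j(y)<S_i(x)]\big)\,dy .$$
Except at two values of $y$ at most, the integrand equals $1[(j,y)\prec(i,x)]-1[(i,x)\prec(j,y)]$.

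Let $\omega_i\ge0$ be measurable functions on $I$, bounded independently of $R$, with $\omega_0=0$. Multiply by $\omega_i(x)$, integrate over $I$ and sum over the followers. Pairs with $y\notin I$ contribute $O(1)$. Using $a_{ij}=a_{ji}\le1$, we obtain
$$\sum_{i=1}^n\int_I\omega_i\,(2\Delta+vp_i+vq_i)\le k\sum_{(j,i)}\ \iint_{(j,y)\prec(i,x)}\big(\omega_i(x)-\omega_j(y)\big)_+\,dx\,dy+O(1).\tag{9}$$
The sum on the right is over ordered pairs of adjacent nodes, and $x,y\in I$.

*Step 3: proof of (a) and (b).* Fix a set $U$ of followers. Let $\omega_i(x)=1$ if $i\in U$ or $\sigma_i(x)<0$, and let $\omega_i(x)=0$ otherwise. The left side of (9) is at least $2|U|(\Delta+v)R-O(1)$.

A pair contributes on the right only if $j\notin U$ and $\sigma_j(y)\ge0$. Then $\sigma_i(x)>0$ by (8), so we must have $i\in U$. For fixed $y$, (8) confines $x$ to an interval of length $2r-\sigma_j(y)\le2r$. The right side is thus at most $2kr|\partial U|R+O(1)$. Letting $R\to\infty$ proves (a).

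On the chain, the choice $U=\{1,\dots,n\}$ leaves only the pairs $(0,y)\prec(1,x)$. They satisfy $S_1(x)<y<T_1(x)$, so their area is at most $\int_I(\sigma_1)_+$. The choice $U=\{2,\dots,n\}$ leaves an area of at most $\int_I(2r-(\sigma_1)_+)$. Adding the two instances of (9) gives $2(2n-1)(\Delta+v)R\le2krR+O(1)$, which proves (b).

*Step 4: proof of (c).* Let $\delta=v/(2kd\gamma)$. For each follower put
$$\omega_i(x)=\min_{\pi:0\to i}\big\{z(\pi)+\exp\big(\gamma|\pi|-\gamma\sigma_i(x)/\delta\big)\big\}.$$
Let $(j,y)\prec(i,x)$ on an edge $e$. If $i=0$, the pair contributes nothing. If $j=0$, then $\sigma_i(x)>0$, so $\omega_i(x)\le z_e+\exp(\gamma)\le4z_e$.

If both nodes are followers, extend an optimal walk for $(j,y)$ by $e$. By (8), $\omega_i(x)\le z_e+\exp(\gamma)\,\omega_j(y)$, and the factor $\exp(\gamma)$ can be dropped when $T_i(x)-T_j(y)\ge\delta$. Since $\exp(\gamma)-1\le2\gamma$,
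$$(\omega_i(x)-\omega_j(y))_+\le z_e+2\gamma\min\{\omega_i(x),\omega_j(y)\}\,1[0<T_i(x)-T_j(y)<\delta].\tag{10}$$
Almost everywhere,
$$2\min\{\omega_i(x),\omega_j(y)\}\le\omega_i(x)\frac{p_i(x)}{p_j(y)}+\omega_j(y)\frac{p_j(y)}{p_i(x)} .$$
By (7), the last term of (10) therefore integrates to at most $\gamma\delta\big(\int_I\omega_ip_i+\int_I\omega_jp_j\big)$.

A follower belongs to at most $2d$ ordered pairs. These terms thus contribute at most $2kd\gamma\delta\sum_i\int_I\omega_ip_i=v\sum_i\int_I\omega_ip_i$ to (9), which cancels against the left side.

On each edge, the related pairs of both orientations have total area at most $4rR$. We are left with
$$\sum_i\int_I\omega_i\,(2\Delta+vq_i)\le16krR\sum_ez_e+O(1).$$
Since $\sigma_i\le2r$, each $\omega_i$ is at least the corresponding minimum in (6). Letting $R\to\infty$ proves (c). ∎

### 4.3 The Optimal Tracking Radius

The first theorem settles the case of a slow leader within a factor of two.

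**Theorem 1.** *For scalar states and every connected graph $G$,*
$$\frac{\Delta+v}{kh}\ \le\ r^*\ \le\ \frac{2\big(\sqrt\Delta+\sqrt{3nv}\,\big)^2}{kh}.$$
*In particular, $\Delta/(kh)\le\lim_{v\to0}r^*\le2\Delta/(kh)$. Neither constant can be improved uniformly over all graphs.*

*Proof.* The lower bound is Lemma 3(a).

By the max-flow min-cut theorem, there is a flow from the leader with at most one unit on each edge and net inflow $h$ at each follower. Cancel its directed cycles. No flow then enters the leader, since tracing such flow backward would produce a cycle.

Let $a_{ij}$ be the amount of flow on $\{i,j\}$. Move the followers from $0$ to $1$ one at a time, in a topological order of the flow, each at speed $\alpha<h/2$. The left side of (4) is inflow minus outflow, which equals $h$. This is a sweep with margin $h-2\alpha$ and duration $n/\alpha$. Lemma 2 gives
$$kr^*\le\inf_{0<\alpha<h/2}\Big\{\frac{2\Delta}{h-2\alpha}+\frac{3nv}{\alpha}\Big\}=\frac2h\big(\sqrt\Delta+\sqrt{3nv}\,\big)^2 .$$

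If every follower is linked to the leader, then $h=1$ and $\tilde L\mathbf 1=\mathbf 1$, so (3) attains the lower bound. On the chain, Lemma 3(b) gives $r^*\ge(2-1/n)\Delta/(kh)$. ∎

**Remark 2.** In this sweep, $H_i=d_i/2$ on $(0,1)$, so $g_i$ is a smoothed sawtooth. Up to the smoothing, each follower replaces its own state in the consensus error by the midpoint of its lattice cell. It still uses the unquantized states of its neighbors.

For a faster leader, the lengths of the routes matter as well.

**Theorem 2.** *Let $\Theta=\min_{\ell\ge1}\{(\Delta+v)C_\ell+v\ell^2\}$. There is an absolute constant $K$ such that, for scalar states, every connected graph $G$, and all $\Delta\ge0$ and $v>0$,*
$$\frac{\Theta}{Kd\ln^2n}\ \le\ kr^*\ \le\ Kd\ln^2n\cdot\Theta .$$

*Proof. Lower bound.* Let $r>r^*$. Since $C_n\le n$, we have $\Theta\le2n^2(\Delta+v)$. We may therefore assume that $kr\le2n^2(\Delta+v)$. By Lemma 3(a) and $h\le d$, the number $\varrho=dkr/v$ is at least $1$. Choose
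$$\gamma=\varrho^{-1/2},\qquad \ell=\big\lceil\sqrt\varrho\,\big(4+\ln(33n^3)\big)\big\rceil .$$
For walks with more than $\ell$ edges, the exponential in (6) is at least $33n^3$.

First let $z$ be the indicator of the leader edges. The right side of (6) is at most $32n^3(\Delta+v)$. Hence every follower is within $\ell$ edges of the leader, and $C_\ell<\infty$.

Linear programming duality now gives lengths $z'\ge0$ with
$$\sum_ez'_e=n,\qquad\sum_i\ \min_{\pi:0\to i,\ |\pi|\le\ell}z'(\pi)=nC_\ell .$$
Each of these minima is at most $n$. Add $1$ to $z'$ on the leader edges and apply (6). This gives $(\Delta+v)C_\ell\le32kr$. Since $v\ell^2=O(dkr\ln^2n)$, the lower bound follows.

*Upper bound, Step 1: a shallow tree.* Let $\ell$ attain $\Theta$, and put $C=C_\ell$. Among flows $f$ with net inflow $1$ at each follower and $|f_e|\le2C$, choose one minimizing $\sum_e|f_e|$. Duality gives potentials $\phi_i$, with $\phi_0=0$, such that:

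- the potential increases by at least $1$ along every arc that carries flow;
- every edge across which it changes by more than $1$ carries flow $2C$.

For $t\ge0$, let $\phi^t=(\phi-t)_+$ and $\Sigma(t)=\sum_i\phi_i^t$. For $e=\{i,j\}$, put $z_e=(|\phi^t_i-\phi^t_j|-1)_+$. Summation by parts gives
$$\Sigma(t)=\sum_{e=\{i,j\}}|f_e|\,|\phi_i^t-\phi_j^t|\ge2C\sum_ez_e .$$
Every path $\pi$ from $0$ to $i$ with at most $\ell$ edges satisfies $\phi_i^{t+\ell}\le z(\pi)$. Averaging over a routing that attains $C_\ell$ gives
$$\Sigma(t+\ell)\le C\sum_ez_e\le\Sigma(t)/2 .$$
Together with $\Sigma(0)\le n\ell+\Sigma(\ell)$, this yields $\Sigma(j\ell)\le2n\ell\,2^{-j}$ for integers $j\ge0$. Taking $j=\lceil\log_2(2n)\rceil$ shows that $\max_i\phi_i\le\ell\log_2(8n)$.

Reverse the arcs that carry flow, and give each leader edge its own sink. At most $2dC$ units pass through any node. Lemma 1, applied to this acyclic graph, yields a spanning tree of $G$ with
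$$\max_in_i\le2dC(1+\ln n),\qquad\text{depth }D\le\ell\log_2(8n).$$

*Step 2: a sweep on the tree.* Give weight $0$ to all other edges. Let $N$ be the least power of two exceeding $\max_in_i$. Follower $i$ has *class* $\kappa$ if $2^\kappa\le n_i<2^{\kappa+1}$. For such a follower put
$$f_i=\frac{n_i}{2N}\Big(2-\frac{\operatorname{depth}(i)}{D}\Big),\qquad\alpha_i=\frac{\max\{1,2^\kappa/D\}}{8N}.$$
With $c=1/(4N)$,
$$f_i-\sum_{j\text{ child of }i}f_j\ \ge\ \frac1{2N}\Big(1+\frac{n_i-1}{D}\Big)\ \ge\ c+2\alpha_i .\tag{11}$$

A follower has at most one child in its own class. The classes therefore split the followers into downward paths, which we call *segments*. For a segment of class $\kappa$, let $Q=N/2^{\kappa+1}$, a positive integer. Give the edge from $i$ to its parent weight $Qf_i$ if it lies within a segment, and weight $f_i$ otherwise. All weights are at most $1$.

A segment starts moving when the segment above it has finished, or at time $0$ if it is attached to the leader. Its time is divided into slots of length $1/(Q\alpha)$, where $\alpha$ is the common value of its $\alpha_i$. For $b=1,\dots,Q$, its $l$-th node moves linearly from $(b-1)/Q$ to $b/Q$ in slot $l+2(b-1)$.

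During this slot, the preceding node of the segment rests at $b/Q$, and the following node rests at $(b-1)/Q$. The levels $y$ and $1-y$ belong to steps $b$ and $Q+1-b$. Hence $\psi_{ij}=1/Q$ for the preceding node and $\psi_{ij}=-1/Q$ for the following node. On the remaining tree edges, $\psi_{ij}=1$ for a parent and $\psi_{ij}=-1$ for a child. Thus (4) follows from (11).

A slot lasts at most $16D$, so a segment with $\ell'$ nodes takes time at most $16D\ell'+2/\alpha\le16D\ell'+16N$. A path from the leader meets at most $\log_2N$ segments. Hence $t_*\le16(D^2+N\log_2N)$, and Lemma 2 gives
$$kr^*\le8N\Delta+48v\,(D^2+N\log_2N).$$
Inserting the bounds of Step 1 and $N\le2n$ completes the proof. ∎

The next theorem changes only the predictors in the protocol of [1].

**Theorem 3.** *Let the states be scalar.*

*(a) If $G$ is the chain and $M=2+nv/(\Delta+v)$, then*
$$\max\Big\{(2n-1)(\Delta+v),\ \frac{n^2v}{640\ln M}\Big\}\le kr^*\le kr_1^*\le24n\Delta+\frac{80\,n^2v}{\ln M}.$$

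*(b) If $G$ is a tree, then $\Delta/(kh)\le\lim_{v\to0}r_1^*\le64\Delta/(kh)$.*

*Proof. Lower bounds.* By Lemma 3, only the logarithmic term remains to be proved. Let $r>r^*$, so that $kr\ge nv$. Apply (6) with $d=2$, $\gamma=nv/(32kr)$, and $z$ the indicator of the leader edge. Keeping only the followers $i\ge n/2$ gives
$$(\Delta+v)\,\frac n2\,\exp\Big(\frac{n^2v}{128kr}\Big)\le16kr .$$
If $kr\le n^2v$, the exponential is at most $32(M-2)\le M^5$, which proves the bound. If $kr>n^2v$, the bound is immediate.

*Overlapping windows.* For the upper bounds, each $F_i$ rises linearly during a window of time. Put $\chi_y(f)=\min\{f,y\}+\min\{f,1-y\}$. If $i$ has window $[0,1]$ and $j$ has window $[f,1+f]$, direct substitution gives
$$\psi_{ji}(y)=\chi_y(f),\qquad\psi_{ij}(y)=-\chi_y(f).\tag{12}$$
Moreover,
$$\chi_y(f)-\chi_y(f')\ge f-f'\qquad\text{for }0\le f'\le f\le\tfrac12 .\tag{13}$$
A common increasing change of time does not affect the $\psi_{ij}$.

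*Upper bound in (a).* Let $\gamma=(\ln M)/n$ and $f_i=\frac12\exp(-\gamma i)$ for $0\le i\le n$. On an auxiliary clock, give follower $i$ the window $[\theta_i,\theta_i+1]$, where $\theta_1=0$ and $\theta_{i+1}=\theta_i+f_i$.

By (12) and (13), the left side of (4) is at least $f_{i-1}-f_i\ge\gamma f_i$. This includes $i=1$, since $\psi_{10}=1\ge\chi_y(f_0)$, and $i=n$, where the negative term is absent. We may thus take $c=\gamma f_n/2=\gamma/(4M)$ and $\alpha_i=\gamma f_i/4$.

Run the clock at speed $\alpha_i$ on $[\theta_i,\theta_{i+1})$ for $i<n$, and at speed $\alpha_n$ afterward. The speeds decrease, so $F_i$ is $\alpha_i$-Lipschitz. Since $M\le n+2$,
$$t_*=\frac{4(n-1)+8M}{\gamma}\le\frac{24n^2}{\ln M}.$$
Lemma 2 gives $kr_1^*\le(8Mn\Delta+72n^2v)/\ln M$. Now use $Mn\Delta\le2n\Delta+n^2v$ and $16/\ln2<24$.

*Upper bound in (b).* Let $N=\max_in_i$, so that $N\le1/h$. Put $\beta_i=n_i/N$ and $f_i=\beta_i(1+\beta_i)/32$. Children of the leader get the window $[0,1]$. Given the window of $i$, identify it affinely with $[0,1]$. One largest child $j$ of $i$ gets the window $[f_j,1+f_j]$. Every other child $l$ gets the window $[f_i+2f_l,\,1-f_i]$. If $i$ is a leaf, set $\beta_j=f_j=0$.

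For each of these other children, $\psi_{li}=2f_l\ge\chi_y(f_l)$. Together with (12), this shows that the parent of any follower $i$ contributes at least $\chi_y(f_i)$ to (4).

If $\min\{y,1-y\}\le f_i$, then every $\psi_{il}(y)$ vanishes. By (13), the left side of (4) is at least $f_i-f_j\ge1/(32N)$.

Otherwise, $\chi_y(f_i)-\chi_y(f_j)=2(f_i-f_j)$. The window of $l$ has length at least $1-\beta_i/4$, so $\psi_{il}\ge-2f_l/(1-\beta_i/4)$. Since $\beta_l\le\beta_j$ and $1+\beta_j\le(1-\beta_i/4)(1+\beta_i+\beta_j)$,
$$\sum_l\frac{f_l}{1-\beta_i/4}\le\frac{(\beta_i-\beta_j-1/N)(1+\beta_i+\beta_j)}{32}\le f_i-f_j-\frac1{32N}.$$
The left side of (4) is again at least $1/(32N)$.

Slowing time makes all $\alpha_i$ as small as we wish, so every margin below $1/(32N)$ is attained. Apply Lemma 2 and let $v\to0$. ∎

**Remark 3.** The corrections are computed offline from $G$, $k$, $\Delta$ and $v$. They require a common coordinate frame, as shared GP predictions already do, and they can be steep. They use no memory, extra messages or extra data. The improvement concerns the worst case, and need not hold for a particular plant and leader.

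### 4.4 Vector States

For states in $\mathbb R^m$, read Assumption 1 and Definition 1 in the maximum norm. Applying the corrections coordinate by coordinate preserves all our upper bounds. The lower bounds hold for corrections of that form. For corrections that mix coordinates, we have a weaker result.

**Proposition 1.** *On the chain, in any dimension $m$, every design with continuous $g_i:\mathbb R^m\to\mathbb R^m$ has radius at least $(n-1)\Delta/(4k\ln n)$.*

*Proof.* Let $\Delta>0$, and let the radius be less than $r$. All weights are then positive, since otherwise some follower is independent of the leader. Put $\zeta_i=a_{i,i-1}(x_{i-1}-x_i)$ and $\zeta_{n+1}=0$. For a constant leader and constant errors $w_i$, which may differ between followers, the equilibrium equations are
$$\zeta_i=\zeta_{i+1}-\big(g_i(x_i)+w_i\big)/k_i,\qquad x_{i-1}=x_i+\zeta_i/a_{i,i-1}.$$
Every choice of $x_n,w_1,\dots,w_n$ thus determines a leader position and an equilibrium. This equilibrium satisfies $\|x_i-x_n\|\le2r$ and $\|\zeta_i\|\le2r$.

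Let $Z_i$ be the compact set of pairs $(x_i,\zeta_i)$ obtained with $x_n\in[0,R]^m$. Then
$$|Z_n|\ge R^m(2\Delta/k)^m,\qquad|Z_1|\le(R+4r)^m(4r)^m .$$
To obtain $Z_i$ from $Z_{i+1}$, we apply two volume-preserving shears and then add a cube of side at least $2\Delta/k$ to each fiber $\{x=\text{const}\}$. Each fiber has volume at most $(4r)^m$. With $\varrho=2kr/\Delta$, the Brunn–Minkowski inequality gives $|Z_i|\ge(1+1/\varrho)^m|Z_{i+1}|$.

Letting $R\to\infty$ yields $\varrho\ge(1+1/\varrho)^{n-1}$. Hence $\varrho\ge1$ and $2\varrho\ln\varrho\ge n-1$. Whether or not $\varrho\le n$, it follows that $2\varrho\ln n\ge n-1$. ∎

## 5 Examples

The values below follow from the formulas above.

**A chain of 100 followers.** As $v\to0$, the radii for scalar states are as follows.

| Protocol | Radius, in units of $\Delta/k$ |
|---|---|
| Protocol of [1], by (3) | $5050$ |
| Sawtooth corrections, with $a_{i-1,i}=(101-i)/100$ | at most $200+\eta$, for any $\eta>0$ |
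| Any design, by Lemma 3(b) | at least $199$ |

**A grid.** Take an $\ell\times\ell$ grid whose first column is linked to the leader, so that $h=1/\ell$. Give each column the function $F_i$ of the corresponding follower in the chain sweep of Theorem 3(a). Edges within a column have $\psi_{ij}=0$, so (4) still holds. Plain designs therefore achieve $\lim_{v\to0}r_1^*\le24\ell\Delta/k$, whereas $r_{\rm lin}\ge\ell^2\Delta/(2k)$.

**Known dynamics.** Let $\Delta=0$. On the chain, exact cancellation gives radius $n(n+1)v/(2k)$, while the best plain designs have radius of order $n^2v/(k\ln n)$. With our constants, this gain appears only for very large $n$.

With weakened links, the gain can be polynomial. Join the leader by a path of length $\ell$ to a balanced binary tree with $\ell^2$ nodes. Each path edge has at least $\ell^2$ followers beyond it, so $r_{\rm lin}\ge\ell^3v/k$. Theorem 2 gives $r^*=O(\ell^2\ln^2\ell)\,v/k$.

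## 6 Conclusions

We have bounded the best tracking radius that the protocol of [1] can guarantee from a uniform model error bound, when predictions may be corrected and links weakened symmetrically. For scalar agents and a slow leader, this radius is governed by the Cheeger constant within a sharp factor of two. At general speeds on bounded-degree graphs, it is governed by congestion and squared path length, up to polylogarithmic factors.

Two questions remain open. We do not know whether the order $\Delta/(kh)$ can be reached on every graph without weakening links. For corrections that mix the coordinates of a vector state, we have a lower bound only on chains, and it loses a logarithm.
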